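# ON THE PARAMETER COST OF STABLE MULTI-BRANCH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Branches are cheaper than width, and both reduce the randomness of a network at initialization. We ask how few parameters a ReLU network of depth $L$ can have if its forward and backward norms are to concentrate under Gaussian initialization. The answer depends on how deeply the branches are nested. A plain network needs $\Theta(L^3)$ parameters, and so does a single multi-branch block with any number of branches. A stack of blocks needs $\Theta(L^{9/4})$. With $k$ levels of nesting the optimum is
$$\Theta\big(L^{\,2+2/(3^{k+1}-1)}\big).$$
About $\log_3\log L$ levels reach $\Theta(L^2)$, which no acyclic architecture can beat. The upper bounds use Kaiming initialization and the $1/\sqrt C$ aggregation. The lower bounds hold in probability, for all widths, aggregation weights and initialization scales. They rest on series and parallel laws for the fluctuations of arbitrary positive random variables.

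## 1 INTRODUCTION

A standard argument for multi-branch architectures is economy: doubling the number of branches doubles the parameter count, while doubling the width quadruples it (Xie et al., 2017). The paper *On the Stability of Multi-branch Network* (Anonymous) starts from this argument. It shows that a block of $C$ branches preserves norms at initialization when the branch outputs are weighted by $1/\sqrt C$, a rule it calls STAM aggregation.

That guarantee does not exhibit any economy. For branches of depth $b$ it requires width of order $b\log(bC)$, so each branch must already be stable by itself. This leaves a natural question: *does branching make stability cheaper, and by how much?*

We answer this question up to constant factors. The table gives the least number of parameters of a stable network of depth $L$. Every entry is both an upper and a lower bound.

| Architecture | Parameters |
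|---|---|
| Plain network | $L^3$ |
| One block of plain branches | $L^3$ |
| Stack of blocks, each branch of constant width | $L^{7/3}$ |
| Stack of blocks, arbitrary widths | $L^{9/4}$ |
| Stack of blocks whose branches are stacks | $L^{27/13}$ |
| $k$ levels of nesting | $L^{2+2/(3^{k+1}-1)}$ |
| Unlimited nesting, or any acyclic graph | $L^2$ |

The lower bounds are the difficult part. A large variance does not prove instability, because it may come from rare events. The designer may also rescale each branch according to its typical output, which can be exponentially smaller than its mean. We therefore need a measure of fluctuation that involves neither the moments nor the scale of the output.

Our contributions are the following.

- We determine the parameter cost of stability at every level of nesting. Each additional level strictly lowers the exponent.
- We show that nested multi-branch networks with STAM aggregation are optimal among all acyclic architectures, up to a constant factor.
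- We define a resistance for every positive random variable, and prove series and parallel laws for it with absolute constants.

### 1.1 Related Work

For plain networks, Hanin & Rolnick (2018) showed that fluctuations are governed by the sum of the reciprocal widths. Hanin & Nica (2020) proved the corresponding log-normal limit. The first row of the table is essentially theirs, and our Lemma 1 adapts the sign-flipping argument of Hanin & Nica to graphs.

The closest work is Littwin et al. (2020). They minimize the parameter count of one block of identical branches at a fixed variance of the tangent kernel. They do not optimize over stacked or nested architectures as the depth grows, and their criterion gives no lower bound in probability. To our knowledge, the exponents strictly between $2$ and $3$ are new.

Nested branches occur in FractalNet (Larsson et al., 2017). The variance recursion in our construction is familiar from polymers on hierarchical lattices (Derrida & Griffiths, 1989; Clark & Lochridge, 2022), where the graph is prescribed. Theorem 2 combines the perturbation method of Chatterjee (2019) with the cutset argument of Nash-Williams (1959). Our series law uses an inequality of Miroshnikov & Rogozin (1980).

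## 2 MODEL DESCRIPTION AND NOTATIONS

A *network* $\mathcal N:\mathbb R^p\to\mathbb R^d$ is a finite directed acyclic graph with one source and one sink. Parallel edges are allowed. Every other vertex $v$ is a hidden layer of width $m_v$, which computes
$$\boldsymbol h_v=\phi\Big(\sum_{u\to v}\boldsymbol W_{uv}\boldsymbol h_u\Big),\qquad \phi=\max\{0,\cdot\}.$$
The sink computes the same sum without $\phi$. All weights are independent, and the entries of $\boldsymbol W_{uv}$ are $N(0,a_{uv})$. The variances $a_{uv}>0$ are arbitrary and absorb the aggregation weights.

The *size* $P$ is the number of matrix entries. The *depth* is the least number of hidden layers on a path from source to sink.

Multi-branch networks are classified by their *order*.

- A block of order $0$ is a single matrix.
- A block of order $k\ge1$ is a sum $\sum_{j=1}^C\alpha_j\mathcal B^j$ whose branches $\mathcal B^j$ are networks of order $k-1$.
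- A network of order $k$ is $\mathcal A_n\circ\phi\circ\cdots\circ\phi\circ\mathcal A_1$, where $n\geq 1$ and the $\mathcal A_i$ are blocks of order $k$. The $n-1$ hidden layers between the blocks are its *junctions*.

Blocks and branches may all differ from one another. Order $0$ gives plain networks, order $1$ gives stacks of the usual blocks, and each order includes the lower ones.

*Kaiming initialization* gives variance $2/m$ to a matrix entering a hidden layer of width $m$, and $1/d$ to one entering the output. *STAM aggregation* takes $\alpha_j=1/\sqrt C$ in every block.

Fix a nonzero input $\boldsymbol h_{in}$ and a nonzero backward signal $\boldsymbol e\in\mathbb R^d$. Let $\boldsymbol J$ be the input–output Jacobian computed by back-propagation, with $\phi'(0)=0$. The forward and backward gains are
$$G_f=\frac{\|\mathcal N(\boldsymbol h_{in})\|}{\|\boldsymbol h_{in}\|},\qquad G_b=\frac{\|\boldsymbol J^T\boldsymbol e\|}{\|\boldsymbol e\|}.$$
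A network is *$(\epsilon,\delta)$-stable* if there are numbers $t_f,t_b>0$ such that, with probability at least $1-\delta$, both $G_f\in(1\pm\epsilon)t_f$ and $G_b\in(1\pm\epsilon)t_b$.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We put
$$\nu_k=\frac{3^{k+1}-1}{2},\qquad \beta_k=2+\frac1{\nu_k}=\frac{2}{1-3^{-k-1}}.$$

## 3 THE COST OF STABILITY IN MULTI-BRANCH NETWORKS

### 3.1 Forward and backward process

If a network has too few parameters, neither gain can concentrate around any positive value.

**Theorem 1.** *There is an absolute constant $K$ such that every network of order $k$, depth $L\ge1$ and size $P$ satisfies, for $G\in\{G_f,G_b\}$,*
$$\sup_{t>0}\ \mathbb P(t\le G\le2t)\le\Big(\frac{K^{k+1}P}{L^{\beta_k}}\Big)^{1/4}.$$

*Proof.* We write the squared gain as a sum–product formula in independent variables and apply the laws of Section 4 inductively. See Appendix A.2. $\square$

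**Theorem 2.** *Every network of depth $L\ge1$ with $H$ hidden neurons, on any acyclic graph, satisfies, for $G\in\{G_f,G_b\}$,*
$$\sup_{t>0}\ \mathbb P(t\le G\le2t)\le\frac{\sqrt H}{2L}\le\frac{\sqrt P}{2L}.$$

*Proof.* We slightly rescale the layers in $L$ disjoint cutsets. See Appendix A.3. $\square$

STAM aggregation attains both thresholds.

**Theorem 3.** *For all integers $k\ge0$, $L\ge1$ and $M\ge320$, there is a network of order $k$ and depth at least $L$, with Kaiming initialization and STAM aggregation, of size*
$$P\le664M^2L^{\beta_k}+M(p+d).$$
*For every $\epsilon\in(0,1)$, it satisfies $G_f\in1\pm\epsilon$ and $G_b\in(1\pm\epsilon)\sqrt{p/d}$ with probability at least*
$$1-\epsilon^{-2}\Big(\frac{130}M+\frac3p+\frac3d\Big).$$

*Proof.* The construction is recursive and is given in Appendix A.4. $\square$

**Corollary 1.** *Fix $\epsilon\in(0,1/3]$, $\delta\in(0,1)$ and $p,d\ge12/(\epsilon^2\delta)$. Among $(\epsilon,\delta)$-stable networks of depth at least $L$:*

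1. *for each fixed $k$, the least size at order $k$ is $\Theta(L^{\beta_k})$;*
2. *the least size over all acyclic graphs is $\Theta(L^2)$;*
3. *order $(1+o(1))\log_3\log L$ is necessary and sufficient for size $O(L^2)$.*

*Proof.* The interval $(1\pm\epsilon)t$ lies in an interval $[t',2t']$. Theorems 1 and 2 therefore give the lower bounds in (1) and (2). Theorem 3 with $M=\lceil260/(\epsilon^2\delta)\rceil$ gives the upper bounds, and gives size $O(L^2)$ once $\nu_k\ge\log L$. Conversely, by Theorem 1, size $O(L^2)$ forces $\log L=O((k+1)3^k)$. $\square$

### 3.2 Understanding the Usual Designs

The exponents have a simple informal explanation. Suppose a branch has depth $\ell$, size $\ell^\beta$, bounded fluctuations, and end layers of bounded width. To stack $n$ blocks of such branches stably, we use $n$ branches per block and junctions of width $n$. The depth is $n\ell$ and the size is $n^2(\ell^\beta+n)$. The two terms balance at $n=\ell^\beta$, which gives the new exponent $3\beta/(\beta+1)$. Iterating from $3$ produces $\beta_k$.

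This design uses both stacking and narrow end layers. The next result shows that both are needed.

**Proposition 1.** *In the setting of Corollary 1, the least size is $\Theta(L^3)$ for a single block of plain branches. It is $\Theta(L^{7/3})$ for networks of order $1$ in which the hidden layers of each branch have a common width.*

*Proof.* See Appendix A.5. $\square$

Thus, within the block analyzed by Anonymous, no choice of $C$, aggregation weights or initialization scales saves more than a constant factor over a single branch.

## 4 SERIES AND PARALLEL LAWS FOR FLUCTUATIONS

Let $Z$ be a positive random variable, let $X=\log Z$, and let $X'$ be an independent copy of $X$. Write $\psi(x)=1-\exp(-e^x)$ and
$$F(t)=\mathbb E\,\psi(t+X),\qquad \Delta F(t)=F(t)-F(t-1).$$
The function $F$ is continuous and increases strictly from $0$ to $1$. Define
$$D(Z)=\mathbb E\min\{1,(X-X')^2\},\qquad \kappa(Z)=\sup_t\frac{\Delta F(t)^4}{F(t)^3}\in(0,1].$$
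The quantity $D$ detects small fluctuations, while $1/\kappa$ detects large ones. The *resistance* and the *spread* of $Z$ are
$$\rho(Z)=\frac{D(Z)}{\kappa(Z)},\qquad r(Z)=\min\{\rho(Z),\sqrt{\rho(Z)}\}.$$
Thus $\rho=\max\{r,r^2\}$. Neither changes when $Z$ is multiplied by a positive constant.

**Proposition 2.** *For any independent positive random variables $Z_1,\dots,Z_n$,*
$$r\Big(\prod_iZ_i\Big)\gtrsim\sum_ir(Z_i)\qquad\text{(series law)},$$
$$\frac1{\rho(\sum_iZ_i)}\lesssim\sum_i\frac1{\rho(Z_i)}\qquad\text{(parallel law)}.$$

*Proof.* We estimate $D$ and $\kappa$ separately under each operation. See Appendix B. $\square$

For $\rho\le1$ these are one-sided versions of Ohm's laws. Above $1$, resistance grows at least quadratically along a chain. This is what prevents a designer from saving parameters with many very narrow branches.

## 5 CONCLUSION

Branching reduces the cost of stable depth from $L^3$ to $L^2$, and the number of nesting levels determines how much of this saving is available. At each level, STAM aggregation is optimal up to a constant factor.

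Our results concern input–output gains at one input, under independent Gaussian initialization without biases, normalization layers or identity shortcuts. They make no claim about training. We do not know whether the factor $K^{k+1}$ in Theorem 1 can be replaced by an absolute constant.

## REFERENCES

Anonymous. On the stability of multi-branch network. Manuscript under double-blind review.

S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2019.

J. Clark and C. Lochridge. Weak-disorder limit for directed polymers on critical hierarchical graphs with vertex disorder. arXiv:2212.14484, 2022.

B. Derrida and R. B. Griffiths. Directed polymers on disordered hierarchical lattices. *Europhysics Letters*, 8, 1989.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

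B. Hanin and D. Rolnick. How to start training: The effect of initialization and architecture. In *NeurIPS*, 2018.

G. Larsson, M. Maire, and G. Shakhnarovich. FractalNet: Ultra-deep neural networks without residuals. In *ICLR*, 2017.

E. Littwin, B. Myara, S. Sabah, J. Susskind, S. Zhai, and O. Golan. Collegial ensembles. arXiv:2006.07678, 2020.

A. L. Miroshnikov and B. A. Rogozin. Inequalities for the concentration function. *Theory of Probability and its Applications*, 25(1):176–180, 1980.

C. St. J. A. Nash-Williams. Random walk and electric currents in networks. *Proceedings of the Cambridge Philosophical Society*, 55, 1959.

S. Xie, R. Girshick, P. Dollár, Z. Tu, and K. He. Aggregated residual transformations for deep neural networks. In *CVPR*, 2017.

## A PROOFS IN SECTION 3

### A.1 Reduction to scalar variables

Independently for each hidden layer, let $m_v'\sim\mathrm{Bin}(m_v,1/2)$ and, given $m'_v$, let $\xi_v\sim\chi^2_{m_v'}$, where $\chi^2_0=0$. Summing over the paths from source to sink, put
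$$Z(\mathcal N)=\sum_\gamma\ \prod_{uv\in\gamma}a_{uv}\prod_{v\in\gamma\text{ hidden}}\xi_v .$$

**Lemma 1.** *In distribution, $G_f^2=Z\chi_d^2$ and $G_b^2=Z\chi_p^2$, with the last factors independent of $Z$.*

*Proof.* Consider the linear network obtained by replacing $\phi$ at each layer $v$ by a diagonal matrix $\Lambda_v$ of independent fair bits. Given the earlier layers, its pre-activation $\boldsymbol g_v$ is centered Gaussian with covariance $\sum_ua_{uv}\|\boldsymbol h_u\|^2\boldsymbol I$. Hence
$$\|\boldsymbol h_v\|^2=\xi_v\sum_ua_{uv}\|\boldsymbol h_u\|^2,$$
with $\xi_v$ independent of the earlier layers. Expanding this recursion gives the forward identity for the linear network. Reversing the graph gives the backward identity.

We now couple the linear network to the ReLU network. Almost surely, each $\boldsymbol g_v$ either has no zero coordinate or is zero. The latter happens only if every path from the source to $v$ meets an earlier layer with $\Lambda_u=0$.

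If $\boldsymbol g_v\ne0$, let $\Gamma_v$ be the diagonal sign matrix for which $\Gamma_v\boldsymbol g_v$ is positive exactly on the support of $\Lambda_v$. Otherwise let $\Gamma_v=2\Lambda_v-\boldsymbol I$. At the source and sink let $\Gamma=\boldsymbol I$. Given the weights and the earlier masks, each hidden $\Gamma_v$ is uniform. So the signs are independent of the weights, and the matrices $\Gamma_v\boldsymbol W_{uv}\Gamma_u$ have the original joint law.

By induction, the ReLU network with these matrices has activations $\Gamma_v\boldsymbol h_v$. Its activation pattern is $\Lambda_v$ whenever $\boldsymbol g_v\ne0$. Paths through a layer with $\boldsymbol g_v=0$ contribute to neither Jacobian, and on all other paths the signs cancel. The two networks therefore have the same output and Jacobian. $\square$

### A.2 Proof of Theorem 1

Condition on all $m_v'$. Delete the layers with $m_v'=0$, and then everything that is not on a surviving path from source to sink. If no path survives, then $Z=0$ and there is nothing to prove. Otherwise we have a network of the same order, with no smaller depth and no larger size. We keep the original widths $m_v$ when counting parameters.

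The remaining $\xi_v$ are independent and positive, and
$$r(\xi_v)\ge D(\xi_v)\gtrsim1/m_v.\tag{1}$$
Indeed, for $X=\log\chi_n^2$ we have $nD\ge\mathbb E\min\{1,n(X-X')^2\}$. The right side is positive for every $n$. It has a positive limit because $\sqrt n(X-X')$ converges in law to $N(0,4)$.

Let $w(\mathcal N)$ be the sum of $m_v$ over the edges from a hidden layer $v$ to the sink. Let $S(\mathcal N)$ be $w(\mathcal N)$ plus the number of weights between hidden layers. Then $w\le S\le P$. The quantities $Z$, $w$ and $S$ all add over the branches of a block.

**Lemma 2.** *There is an absolute $c\in(0,1]$ such that, after this conditioning, every network of order $k$ and depth $L\ge1$ satisfies*
$$\rho(Z)\,w\ge c^{k+1},\qquad \rho(Z)\,S\ge c^{k+1}L^{\beta_k}.$$

*Proof.* We use induction on $k$. The argument includes the base case, and no implied constant depends on $c$ or $k$.

Let the blocks $\mathcal A_1,\dots,\mathcal A_n$ have depths $\ell_i$, and write $\rho_i=\rho(Z(\mathcal A_i))$ and $r_i=r(Z(\mathcal A_i))$. Let the junction widths be $d_1,\dots,d_{n-1}$, and set $d_n=1$. Put
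$$s=\sum_{i\le n}r_i+\sum_{i<n}\frac1{d_i},\qquad R=\max\{s,s^2\}.$$
The variable $Z$ is the product of the block variables and the junction variables. The series law and (1) give $\rho(Z)\gtrsim R$. Also $R\ge\rho_i$ for each $i$. It suffices to prove
$$Rw\gtrsim c^k,\qquad RS\gtrsim c^kL^{\beta_k},\tag{2}$$
since a small enough $c$ then closes the induction.

Suppose $\ell_i\ge1$, which is possible only for $k\ge1$. Every branch of $\mathcal A_i$ has depth at least $\ell_i$. The induction hypothesis and the parallel law give
$$\rho_iw(\mathcal A_i)\gtrsim c^k,\qquad \rho_iS(\mathcal A_i)\gtrsim c^k\ell_i^{\beta_{k-1}}.\tag{3}$$

If $\ell_n\ge1$, the first part of (2) follows from (3). If $\ell_n=0$, then $n\ge2$ and the last junction feeds the sink. In that case $w\ge d_{n-1}\ge1/R$, and the first part of (2) follows again.

For the second part, write $\beta=\beta_k$ and $B=(c^{-k}RS)^{1/\beta}$. We must show that $L=\sum_i\ell_i+n-1\lesssim B$.

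For a block with $\ell_i\ge1$, let $S_i=S(\mathcal A_i)+(d_i-1)w(\mathcal A_i)$. This is the contribution to $S$ of the edges leaving its hidden layers, so $\sum_iS_i\le S$. Since $S_i\ge\max\{S(\mathcal A_i),d_iw(\mathcal A_i)\}$, (3) gives
$$T_i:=c^{-k}S_i\rho_i\gtrsim\max\{\ell_i^{\beta_{k-1}},d_i\}.$$
Let $\theta=1/\beta_k-1/\beta_{k-1}=3^{-k-1}$. Then
$$\ell_i\lesssim T_i^{1/\beta}d_i^{-\theta},\qquad \frac2\beta+\theta=1.\tag{4}$$
We bound four contributions to $L$. The first three involve only blocks with $\ell_i\ge1$.

*(a) Blocks with $i<n$ and $r_i\le1$.* Here $\rho_i=r_i$. By (4) and Hölder's inequality,
$$\sum\ell_i\lesssim c^{-k/\beta}\sum S_i^{1/\beta}r_i^{1/\beta}d_i^{-\theta}\le\big(c^{-k}Ss^{\beta-1}\big)^{1/\beta}\le B,$$
because $1\le\beta-1\le2$.

*(b) Blocks with $i<n$ and $r_i>1$.* Here $\rho_i=r_i^2$. Using $d_i\geq 1$, then $3/\beta\ge1$, and then Hölder's inequality,
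$$\sum\ell_i\lesssim\sum T_i^{1/\beta}\le\Big(\sum T_i^{1/3}\Big)^{3/\beta}\le\big(c^{-k}Ss^2\big)^{1/\beta}\le B.$$

*(c) The last block.* By (4), $\ell_n\lesssim T_n^{1/\beta}\le B$.

*(d) Junctions.* At most $\sum_i\ell_i\lesssim B$ junctions are followed by a block of positive depth. The others are counted by $I=\{i\ge2:\ell_i=0\}$. For $i\in I$, the block $\mathcal A_i$ contains a direct edge, which contributes $d_{i-1}d_i$ to $S$. By Hölder's inequality,
$$|I\setminus\{n\}|=\sum_{i\in I\setminus\{n\}}(d_{i-1}d_i)^{1/3}d_{i-1}^{-1/3}d_i^{-1/3}\le(Ss^2)^{1/3}.$$
If $n\in I$, then $Ss\ge1$. Thus $|I|\le2(RS)^{1/3}$. Since $|I|$ is an integer, $|I|^\beta\le|I|^3\le8RS$, and so $|I|\lesssim B$.

This proves (2). $\square$

To finish the proof of Theorem 1, condition also on the last $\chi^2$ factor in Lemma 1. The event $t\le G\le2t$ then confines $\log Z$ to an interval of length $\log4<2$. By (5) in Appendix B and Lemma 2, its conditional probability is
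$$\lesssim\kappa(Z)^{1/4}\le\rho(Z)^{-1/4}\le\big(c^{-k-1}P/L^{\beta_k}\big)^{1/4}.$$
Averaging over the conditioning proves the theorem. $\square$

### A.3 Proof of Theorem 2

Condition on all $m_v'$. For $1\le j\le L$, let $H_j$ be the total width of the layers at graph distance $j$ from the source. The sink has distance $L+1$, and distance increases by at most one along an edge. So every path from source to sink meets each of these $L$ sets of layers. By Cauchy–Schwarz, $R:=\sum_j1/H_j\ge L^2/H$.

Multiply $\xi_v$ by $e^{s_j}$ at every layer of distance $j$, where $s_j=\sqrt2/(H_jR)$. The resulting variable $Z'$ satisfies $Z'\ge e^{\sqrt2}Z$, and $e^{\sqrt2}>4$. For $s\ge0$,
$$\mathrm{KL}(\chi_n^2\,\|\,e^s\chi_n^2)=\tfrac n2(s-1+e^{-s})\le ns^2/4.$$
The total divergence is therefore at most $\sum_jH_js_j^2/4=1/(2R)$. By Pinsker's inequality, for every $z>0$,
$$\mathbb P(Z\ge z)\le\mathbb P(Z'>4z)\le\mathbb P(Z>4z)+\frac1{2\sqrt R}.$$
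Hence $\mathbb P(z\le Z\le4z)\le\sqrt H/(2L)$, and Lemma 1 transfers this bound to both gains. Finally, $H\le P$ because every hidden neuron has an incoming weight. $\square$

### A.4 Proof of Theorem 3

Let $\omega=\operatorname{Var}Z/(\mathbb EZ)^2$ denote relative variance. We use three rules:

- the variable $\xi_v$ has relative variance $5/m_v$;
- $1+\omega$ multiplies over independent factors;
- summing $C$ independent copies divides $\omega$ by $C$.

Put $\tau=5/M\le1/64$ and
$$a=\lceil L^{1/\nu_k}\rceil,\qquad \ell_j=4^ja^{\nu_j},\qquad n_j=\frac{\ell_{j+1}}{\ell_j}=4a^{2\nu_j+1}=\frac{4a\ell_j^2}{16^j}.$$

**Building units.** We define networks $\mathcal V_j$ of order $j$ and depth at least $\ell_j$. Each has a single first hidden layer and a single last hidden layer, both of width $4^jM$.

The network $\mathcal V_0$ is plain, with $a$ layers of width $Ma$ between its two end layers. Between the end layers of $\mathcal V_{j+1}$ we put $n_j$ blocks, each made of $2n_j$ copies of $\mathcal V_j$. These blocks are separated by junctions of width $4^{j+1}Mn_j$.

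**Variance of the units.** We claim that
$$\omega_j\le\tau(8\cdot2^{-j}-4\cdot4^{-j}).$$
We use $e^z-1\le z+z^2$ on $[0,1]$. First, $\omega_0\le e^{3\tau}-1\le4\tau$. Next, if the claim holds for $j$, then
$$z:=\log(1+\omega_{j+1})\le\frac{\omega_j}2+3\tau4^{-j-1}\le\tau(8\cdot2^{-j-1}-5\cdot4^{-j-1}).$$
Since $z^2\le64\tau^24^{-j-1}\le\tau4^{-j-1}$, the claim holds for $j+1$.

**Size of the units.** Let $P_j$ count the weights between hidden layers of $\mathcal V_j$. Then $P_0\le3M^2a\ell_0^2$, and
$$P_{j+1}\le2n_j^2\big(P_j+2\cdot4^jM\cdot4^{j+1}Mn_j\big)=2n_j^2\big(P_j+32M^2a\ell_j^2\big).$$
The ratio $P_j/(2^jM^2a\ell_j^2)$ thus increases by at most $32\cdot2^{-j}$ at step $j$. Hence $P_j\le67\cdot2^jM^2a\ell_j^2$.

**The final network.** We have $\ell_0=a\le L\le\ell_k$. If $L=a$, take $\mathcal V_0$, which satisfies the variance and size bounds below. Otherwise choose $j<k$ with $2^j\ell_j<L\le2^{j+1}\ell_{j+1}$, and put
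$$C=\lceil L/(2^j\ell_j)\rceil,\qquad n=2^jC.$$
Then $L\le n\ell_j\le2L$ and $n\le2^{j+1}n_j$.

Between two end layers of width $M$, put $n$ blocks of $C$ copies of $\mathcal V_j$, separated by junctions of width $Mn$. This network has order $j+1\le k$ and depth at least $L$. It satisfies $\log(1+\omega)\le2^j\omega_j+3\tau\le11\tau$, so $\omega\le13\tau=65/M$.

The number of weights between its hidden layers is at most
$$nC\big(P_j+2\cdot4^jM^2n\big)\le n^22^{-j}M^2a\ell_j^2\,(67\cdot2^j+16)\le332M^2aL^2.$$
The input and output matrices add $M(p+d)$ weights. Since $a\le2L^{1/\nu_k}$, the size bound follows.

Kaiming initialization and STAM aggregation give $\mathbb EZ=1/d$. By Lemma 1, $\mathbb EG_f^2=1$ and $\mathbb EG_b^2=p/d$. The relative variances of $G_f^2$ and $G_b^2$ are at most $65/M+3/d$ and $65/M+3/p$. Chebyshev's inequality, together with $|x-1|\le|x^2-1|$ for $x\ge0$, completes the proof. $\square$

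### A.5 Proof of Proposition 1

For the lower bounds, condition as in A.2. This preserves both classes of networks.

*Single block.* Lemma 2 with $k=0$ and the parallel law give $\rho S\gtrsim L^3$. The last step of A.2 turns this into the lower bound. Theorem 3 with $k=0$ gives the upper bound.

*Branches of constant width.* A branch with $\ell\geq 1$ hidden layers of width $m$ has $w=m$. By (1) and the series law, it has $\rho\gtrsim\ell/m$. So the first inequality in (3) improves to $\rho_iw(\mathcal A_i)\gtrsim\ell_i$, and
$$T_i\gtrsim\max\{\ell_i^3,d_i\ell_i\}.$$
It follows that $T_i^{3/7}\gtrsim(\ell_i^3)^{2/7}(d_i\ell_i)^{1/7}=\ell_id_i^{1/7}$. This is (4) with $\beta=7/3$ and $\theta=1/7$. Steps (a)–(d) now give $\rho S\gtrsim L^{7/3}$, and hence the lower bound.

For the upper bound, let $a=\lceil L^{1/3}\rceil$. Use $a^2$ blocks of $a^2$ branches, each with $a$ hidden layers of width $Ma$, and junctions of width $Ma^2$. The depth is at least $L$, and the size is at most $3M^2a^7+(p+d)Ma^3$. The rules of A.4 give $\log(1+\omega)\le(e^\tau-1)+\tau\le3\tau$, and stability follows as there. $\square$

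## B PROOFS IN SECTION 4

### B.1 Preliminaries

Let $Q(Z)=\sup_x\mathbb P(x\le X\le x+1)$. The function $\Delta\psi$ is positive and is bounded away from zero on $[0,1]$, while $\mathbb E\,\Delta\psi(t+X)=\Delta F(t)\le\kappa^{1/4}$. Therefore
$$Q\lesssim\kappa^{1/4}.\tag{5}$$
Also $D\ge\mathbb P(|X-X'|>1)\ge1-2Q$. Together with (5), this gives
$$\max\{D,\kappa\}\gtrsim1.\tag{6}$$
Since $D=\kappa\rho$, it follows that
$$D\gtrsim\min\{1,\rho\},\qquad D/Q^2\gtrsim D/\sqrt\kappa=\sqrt{D\rho}\gtrsim r.\tag{7}$$

We use the inequality of Miroshnikov & Rogozin (1980) with all interval lengths equal to $1$. In our notation, it states that independent variables $Z_i=e^{X_i}$ satisfy
$$Q\Big(\prod_iZ_i\Big)\lesssim\Big(\sum_i\frac{\mathbb E\min\{|X_i-X_i'|,1/2\}^2}{Q(Z_i)^2}\Big)^{-1/2}.$$
Each numerator is at least $D(Z_i)/4$. So (7) gives
$$Q\Big(\prod_iZ_i\Big)\lesssim\Big(\sum_ir(Z_i)\Big)^{-1/2}.\tag{8}$$

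### B.2 Proof of the series law

Let $Z=\prod_iZ_i$ and $s=\sum_ir(Z_i)$. We may assume $s>0$. It suffices to show that
$$D(Z)\gtrsim\min\{1,s\},\qquad \kappa(Z)\lesssim s^{-2}.$$
Indeed, together with $\kappa\le1$, these give $\rho(Z)\gtrsim\max\{s,s^2\}$.

**Bound on $D$.** Put $y_i=|X_i-X_i'|$. Given the $y_i$, the difference $X-X'$ is distributed as $\sum_i\pm y_i$ with independent fair signs. By the Paley–Zygmund inequality, its square is at least $\frac12\sum_iy_i^2$ with probability at least $1/12$. Therefore
$$24D(Z)\ge\mathbb E\min\Big\{1,\sum_iy_i^2\Big\}\ge1-\prod_i\big(1-D(Z_i)\big)\gtrsim\min\Big\{1,\sum_iD(Z_i)\Big\}.$$
By (7), the right side is $\gtrsim\min\{1,s\}$.

**Bound on $\kappa$.** An additional independent factor cannot increase $\kappa$. To see this, average the inequality $\Delta F\le\kappa^{1/4}F^{3/4}$ over a random shift and apply Jensen's inequality. So if some $r(Z_i)\ge s/8$, then
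$$\kappa(Z)\le\kappa(Z_i)\le1/\rho(Z_i)\le64/s^2.$$

Otherwise, split the factors greedily into four groups, each of total spread at least $s/8$. Let $Y_1,\dots,Y_4$ be the logarithms of the group products. By (8), each $Y_j$ gives every unit interval probability at most $q$, where $q\lesssim s^{-1/2}$.

For a continuous distribution function $\Phi$, we have $\Delta\Phi(x)=\int_{(x-1,x]}d\Phi$. Fubini's theorem therefore gives, for $a>0$,
$$\mathbb E\big[\Delta\Phi(t+Y_j)\,\mathbf 1\{\Phi(t+Y_j)\le a\}\big]\le\int_{\{\Phi\le a\}}\mathbb P(y\le t+Y_j\le y+1)\,d\Phi(y)\le qa.\tag{9}$$

Set $\Phi_0=\psi$ and $\Phi_j(t)=\mathbb E\,\Phi_{j-1}(t+Y_j)$. We claim that
$$\Delta\Phi_j\le jq\,\Phi_j^{1-1/j}\qquad(1\le j\le4).$$
For $j=1$, this is (9) with $a=1$. For the induction step, split the expectation according to whether $\Phi_j(t+Y_{j+1})\le a$. By (9) and the induction hypothesis,
$$\Delta\Phi_{j+1}(t)\le qa+jq\,a^{-1/j}\,\Phi_{j+1}(t).$$
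Taking $a=\Phi_{j+1}(t)^{j/(j+1)}$ proves the claim. Since $\Phi_4=F$, we obtain $\kappa(Z)\le(4q)^4\lesssim s^{-2}$. $\square$

### B.3 Proof of the parallel law

We first show that resistance forces fluctuations throughout the upper tail.

**Lemma 3.** *If $F(t)\le1/2$, then $\operatorname{Var}\psi(t+X)\gtrsim\min\{F(t),\rho F(t)^2\}$.*

*Proof.* Write $g_t=\psi(t+X)$ and $V(t)=\operatorname{Var}(g_t)/F(t)^2$.

*Step 1: $V$ is nonincreasing.* For $t'>t$ we have $g_{t'}=f(g_t)$, where $f(g)=1-(1-g)^{\exp(t'-t)}$ is increasing and concave with $f(0)=0$. Regard $A=g_{t'}/F(t')$ and $B=g_t/F(t)$ as functions of $g_t$. Since $f(g)/g$ decreases and $\mathbb E(A-B)=0$, there is a point $g_*$ such that $A-B\geq 0$ to its left and $A-B\le 0$ to its right. The function $A+B$ is increasing. If $b$ is its value at $g_*$, then
$$V(t')-V(t)=\mathbb E(A^2-B^2)=\mathbb E\big[(A-B)(A+B-b)\big]\le0.$$

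*Step 2: $V(t)\gtrsim D$ when $F(t)\le1/2$.* Choose $t_*$ and $x_*$ with $F(t_*)=\psi(x_*)=1/2$. We have $|\psi(x)-1/2|\gtrsim\min\{1,|x-x_*|\}$ for all $x$. By Step 1,
$$V(t)\ge V(t_*)\gtrsim\mathbb E\min\{1,(t_*+X-x_*)^2\}\ge D/4.$$

*Step 3: $1+V(t)\gtrsim\min\{1/F(t),1/\kappa\}$ for all $t$.* Pointwise,
$$g_{t-1}=1-(1-g_t)^{1/e}\le1-\sqrt{1-g_t}\le(g_t+g_t^2)/2.$$
Hence $\mathbb Eg_t^2\ge F(t)-2\Delta F(t)$. There are three cases.

- If $F(t)\ge256\kappa$, then $\Delta F(t)\le F(t)/4$, so $1+V(t)\ge1/(2F(t))$.
- If $F(t)<256\kappa<1$, apply the previous case at the point $t'>t$ with $F(t')=256\kappa$. Step 1 gives $1+V(t)\ge1/(512\kappa)$.
- If $256\kappa\ge1$, the claim is immediate.

Now use (6). If $\kappa\gtrsim1$, Step 2 gives $V(t)\gtrsim D\gtrsim\rho$. If $D\gtrsim1$, Steps 2 and 3 give $V(t)\gtrsim1+V(t)\gtrsim\min\{1/F(t),\rho\}$. $\square$

To prove the parallel law, let $Z=\sum_iZ_i$ and $A=\sum_i1/\rho(Z_i)$. We may assume $A<\infty$. Write $F_i$, $\kappa_i$ and $\rho_i$ for the quantities attached to $Z_i$. By independence, $1-F=\prod_i(1-F_i)$.

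**Bound on $\kappa$.** Put $\pi_i=\prod_{j<i}(1-F_j(t))\le1$, so that $\sum_i\pi_iF_i(t)=F(t)$. Telescoping the product and applying Hölder's inequality,
$$\Delta F(t)\le\sum_i\pi_i\Delta F_i(t)\le\sum_i\kappa_i^{1/4}\big(\pi_iF_i(t)\big)^{3/4}\le\Big(\sum_i\kappa_i\Big)^{1/4}F(t)^{3/4}.$$
Since $\kappa_i\le1/\rho_i$, we get $\kappa(Z)\le\min\{1,A\}$.

**Bound on $D$.** Choose $t$ with $F(t)=1/2$, and put $u_i=F_i(t)$. Then $u_i\le1/2$ and $u:=\sum_iu_i\ge1/2$. Let $y_i=\exp(-e^tZ_i)$, so that $\prod_iy_i=1-\psi(t+X)$ has mean $1/2$.

The function $\psi$ is $1$-Lipschitz and takes values in $[0,1]$. Therefore
$$\frac{D(Z)}2\ge\operatorname{Var}\prod_iy_i=\frac14\Big(\prod_i\Big(1+\frac{\operatorname{Var}y_i}{(\mathbb Ey_i)^2}\Big)-1\Big)\ge\frac14\sum_i\operatorname{Var}y_i.$$
By Lemma 3 and Cauchy–Schwarz,
$$D(Z)\gtrsim\sum_i\frac{u_i^2}{u_i+1/\rho_i}\ge\frac{u^2}{u+A}\gtrsim\frac1{1+A}.$$

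Combining the two bounds gives
$$\frac1{\rho(Z)}=\frac{\kappa(Z)}{D(Z)}\lesssim(1+A)\min\{1,A\}\le2A.\qquad\square$$
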